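# Interleaved Sessions: The Additive Cost of Arbitrary Exogenous Timing in Coverable User Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system serves many users at once. Their sessions overlap, advance at different speeds and return feedback late. We ask how much regret this interleaving causes. Each user follows an unknown $H$-step Markov model from a known finite class $\mathcal M$, with $A$ actions, coverability $C$ and any finite number of states. The timing is arbitrary and unknown, but independent of actions and responses. Let $\Gamma$ be the sum, over the $H$ stages, of the largest number of users simultaneously pending at that stage. We give an algorithm that revises its recommendations during sessions and whose regret over $T$ users is

$$\tilde O\big(H\sqrt{CAT\log|\mathcal M|}\big)+O(\Gamma)+\mathrm{poly}(C,A,H,\log(T|\mathcal M|)).$$

The coefficient of $\Gamma$ is an absolute constant. For tabular models with $S$ states and additive payoffs, the first term improves to $\tilde O(\sqrt{SAHT})$. For any bounds on the congestion of the individual stages, some schedule forces regret $\Omega(\min\{T,\Gamma\})$. On some instances, algorithms that fix a user's policy on arrival lose a further factor of order $H/\log H$. The results are statistical: the polynomial has large degree, and we do not claim computational efficiency.

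## 1 Background

### 1.1 Introduction

A marketing campaign contacts each user several times over days or weeks. Meanwhile other users enter, respond and leave. By the time a user is due for her fifth message, the platform may know much more than it did when it sent her first.

Wang, Cao, Zhang and Qi [1] study this situation in a cascading bandit with frequency control and delayed feedback. They identify the interlacing of arrivals, messages and responses as a main obstacle to analysis. They argue that a user's remaining messages should be revised as feedback from other users arrives. They also observe that a reinforcement learning formulation is possible but hard to analyze. Their work suggests two questions. What does interleaving cost when users have general Markov dynamics? And does revision during a session reduce that cost?

The standard approach treats a session as an episode with delayed feedback. With one arrival per time unit and sessions of duration $D$, it gives an additive regret of order at least $HD$, and the bounds under function approximation carry a further dimension factor [6]. The factor $H$ arises because the agent must learn one stage before it can steer users to the next, and each attempt takes a session.

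Revision does not obviously help. A user whose early messages served one plan and whose later messages serve another may reach the goal of neither. If every revision loses a constant fraction of the useful users, the loss over a session is exponential in $H$. Overtaking adds a further difficulty, since users no longer meet the stages in a common order.

We show that a single quantity bounds the cost of every exogenous schedule. Let $\sigma_h$ be the largest number of users simultaneously pending at stage $h$, and call $\Gamma=\sum_h\sigma_h$ the *congestion*. We make four contributions.

1. We give a rule for routing interleaved users through a partly known model, and bound its total loss from revisions in terms of the congestion (Theorem 2.2).
2. For every finite realizable class of bounded coverability, $O(\Gamma)$ users plus a polynomial number suffice to learn the model (Theorem 3.3). This gives $\sqrt T$ regret in which the schedule enters only through an additive $O(\Gamma)$ (Theorem 3.5). The agent needs no advance knowledge of the schedule or of $\Gamma$.
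3. For tabular models with additive payoffs, we obtain the minimax leading term up to logarithms (Theorem 4.1).
4. We show that the term $\Gamma$ is necessary in the worst case, and that policies fixed on arrival can be worse by a factor of nearly $H$ (Theorem 5.1).

Section 1.2 discusses earlier work. Section 2 defines the model and solves the routing problem. Sections 3 and 4 treat learning in general and tabular models. Section 5 gives lower bounds, and Section 6 discusses limitations. Complete proofs are in the supplementary material.

### 1.2 Related Work

Cascading bandits were studied in [2], and their minimax regret without delay was determined in [3]. The model of [1] adds abandonment, frequency control and delay. We keep its overlapping sessions and its revision of content, and let the user's response depend on an evolving state.

For stochastic bandits, [4] bounds the cost of delay through the largest number of outstanding observations. Congestion is a stage-by-stage version of that quantity. For episodes delayed by $\tau$, with payoffs scaled to $[0,1]$, [5] obtains an additive term $\tilde O(SAH\tau)$. The reduction in [6] improves this to $\tilde O(H\tau)$ for tabular models. For linear and general value classes it gives $H\tau$ times the linear or eluder dimension, up to logarithms. These algorithms choose one policy per episode.

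Learning from partial, concurrent customer sessions was advocated and tested in [7]. Concurrent exploration was studied in [8, 9], and [9] stresses adaptation to data from other agents. When policies are deployed in synchronous batches of polynomial size, about $H$ batches are necessary and sufficient, up to logarithms [10, 11, 12]. Our lower bound for committed policies adapts the combination locks used in that literature.

The closest precedent for our upper bound is Dereniowski et al. [13]. They show that polynomially many agents, released in a synchronous stream and redirected as they move, explore a deterministic graph in time linear in its depth. The idea of charging the losses of successive agents to a common logarithmic budget comes from their analysis. Their weights count leaves of a tree. We use a different potential, which handles stochastic transitions and overtaking.

Coverability was introduced in [14]. We also use the distinction between known and unknown states [15], decisions obtained from a potential by a minimax argument [16], and standard likelihood bounds as in [17]. The union bound over short transcripts is from [18], and the halving of conflicting pairs is from [19].

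## 2 Problem Formulation

**Users.** There is a finite state set $\mathcal S$ and a set of $A\ge2$ actions. Each user starts in the same state $s_1$. At step $h=1,\dots,H$ she receives an action $a_h$ and moves to $s_{h+1}\sim P_h^M(\cdot\mid s_h,a_h)$, where $M$ denotes the model. Transitions use independent randomness. Her payoff is a known function of her trajectory, with values in $[0,1]$. Policies may depend on her whole history. We write $V_M(\pi)$ for the expected payoff of $\pi$, and $\pi_M$ for an optimal policy.

An action may send a message or send nothing. The state may record features, fatigue, a click or abandonment. A policy therefore controls both content and frequency. The variant of [1] in which messages may repeat is an example: the steps are all times at which some frequency sends a message, and the state records the chosen frequency and the user's status.

The true model $M^*$ belongs to a known finite class $\mathcal M$ with $|\mathcal M|\ge2$. Define $\mu_h^M(s)=\max_\pi\Pr_{M,\pi}(s_h=s)$. We assume *coverability* $C$:

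$$\sum_s\mu_h^M(s)\le C\qquad\text{for all }M\in\mathcal M,\ h\le H+1.$$

One may take $C=|\mathcal S|$ in a tabular model. In a low-rank model one may take the rank, and in a Block MDP the number of latent states, however many observable states there are. The coefficient of [14] is at most $CA$. We omit $M$ from the notation when $M=M^*$.

**Timing.** There are $T\ge3$ users. Each has $H$ *steps* and $H$ *reports*, and report $h$ reveals $(s_h,a_h,s_{h+1})$. A *schedule* is a total order of these events in which each user's steps occur in order, her reports occur in order, and report $h$ follows step $h$. The schedule is fixed in advance, and the agent sees its events only as they occur.

At each step, the agent uses the reports delivered so far to choose a *rule*, which maps that user's own history to a distribution over actions. This is implementable if a user's report precedes her next step, or if the rule runs on her device. An agent is *committed* if it chooses all of a user's rules at her first step. The regret is

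$$Reg(T)=T\,V(\pi_{M^*})-E[\text{total payoff}].$$

A user is *pending at stage $h$* from step $h$ until report $h$ has arrived and, if $h<H$, step $h+1$ has occurred. Let $\sigma_h$ be the largest number of users simultaneously pending at stage $h$, and let $\Gamma=\sum_{h=1}^H\sigma_h$. A user is *complete* when her last report arrives. At any moment, at most $\Gamma$ users have started and are not complete.

**Example 2.1.**

(i) Suppose one user arrives per time unit, all users take their steps at the same offsets in a window of length $D$, and reports take at most $\tau$ time units. Then $\Gamma\le D+H(\tau+1)$.

(ii) Keep these arrivals, but let the users' timing vectors be i.i.d., with mean session length $\bar D$ and mean report delays at most $\bar\tau$. Users may now overtake each other. The number pending at a stage is a sum of independent indicators, so Chernoff and union bounds give $E\Gamma=O(\bar D+H\bar\tau+H\log T)$.

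(iii) If users move in successive synchronous batches of size $b$, then $\Gamma=Hb$.

**Routing through a partial model.** We first consider a problem without estimation error. A *map* has finite layers of nodes $X_1=\{x_1\},X_2,\dots,X_{H+1}$. Each node has a weight $w(x)>0$ and is *open* or *closed*. Initially only $x_1$ exists. It is closed and has weight 1.

At arbitrary moments, an *update* opens some closed nodes in layers $1,\dots,H$ and creates new closed nodes. A node $x\in X_h$ that is opened receives permanent transition laws $p(\cdot\mid x,a)$, supported on the nodes of $X_{h+1}$ *created by that same update*. The total weight never exceeds a known number $Z$. The *map walk* of a policy starts at $x_1$, follows $p$, and stops at its first closed node.

Fix $0<\delta\le1/Z$, and regard a user's last report as her step $H+1$. For $h\ge2$, let $\mathcal U_h$ be the set of users between steps $h-1$ and $h$. Each $r\in\mathcal U_h$ carries a positive vector $\nu_r$ on $X_h$, which is her predicted distribution plus a small floor. Before her first step, $\nu_r(x_1)=1$. If she takes step $h\le H$ with rule $\kappa$, her vector becomes

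$$\nu_r'(y)=\delta w(y)+\sum_{x\in X_h\text{ open}}\sum_a\nu_r(x)\kappa(a\mid x)p(y\mid x,a).\tag{2.1}$$

When a node $y$ is created in her current layer, we set $\nu_r(y)=\delta w(y)$.

A user *probes* every node of $X_h$ that exists and is closed when she takes step $h$. This depends on timing only, and not on her actual state. The *score* of a node is

$$b(x)=\sum_{r\text{ has probed }x}\log\Big(1+\frac{w(x)}{Z\nu_r(x)}\Big),$$

where $\nu_r(x)$ is taken at the time of the probe. A large score means that many users had a chance to explore $x$ but were unlikely to be there.

**Theorem 2.2.** *Run Algorithm 1 below, and stop at any moment at which $N'$ users have started. Consider the map walk of any policy, possibly on an enlarged probability space. Let $\mathcal E$ be an event of probability $\alpha>0$ such that $\Pr(\mathcal E\text{ and the walk visits }x)\le2w(x)$ for every $x$. Then*

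$$E\Big[\sum_{x\text{ on the walk}}b(x)\ \Big|\ \mathcal E\Big]\le(N'+\Gamma)\Big(5+\log\frac1\alpha\Big)+\Gamma\log\frac1\delta .$$

The algorithm uses a potential on flows. A *flow* $q$ assigns a value $q(x,a,y)\ge0$ to each triple with $x$ open and $p(y\mid x,a)>0$. Put $q(x_1)=1$, put $q(y)=\sum_{x,a}q(x,a,y)$ for $y\ne x_1$, and put $q(x,a)=\sum_yq(x,a,y)$. We require $\sum_aq(x,a)=q(x)$ at open nodes. Define

$$\mathrm{KL}_h(q\|\nu)=\sum_{x\in X_h}q(x)\log\frac{q(x)}{\nu(x)},\qquad K_x(q)=\sum_{a,y}q(x,a,y)\log\frac{q(x,a,y)}{q(x,a)p(y\mid x,a)}.$$

For $x\in X_h$, let $c(x)$ count the users who took step $h$ while $x$ was open. With capacities $u_h$, initially zero, the potential is

$$\Psi(q)=\sum_xq(x)b(x)-\sum_{x\text{ open}}c(x)K_x(q)+\sum_{h=2}^{H+1}\Big[\sum_{r\in\mathcal U_h}\mathrm{KL}_h(q\|\nu_r)-u_h\mathrm{KL}_h(q\|\delta w)\Big].\tag{2.2}$$

---

**Algorithm 1:** Route a user at step $h\le H$.

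1. If $|\mathcal U_{h+1}|=u_{h+1}$, increase $u_{h+1}$ by one.
2. Let $\Psi^\kappa$ be the potential that would result from taking the step with rule $\kappa$.
3. Use a rule minimizing $\max_q\Psi^\kappa(q)$, with ties broken deterministically.

---

**Proof outline:** Since $u_h\ge|\mathcal U_h|$, the potential is concave in $q$. For any single flow, the rule that imitates it controls the change in $\Psi$. The minimax theorem then gives one rule that controls the maximum over all flows. Each unit of capacity is paid for once and is reused by later users, in whatever order they come. $\square$

## 3 Learning with Interleaved Feedback

### 3.1 Learning Algorithm

The agent first learns the model to accuracy $\varepsilon\in(0,1]$ by building a map from data. Set

$$n=5H^2,\qquad Z=11CAH^3,\qquad\beta=\Big(\frac{\varepsilon}{300Z}\Big)^5,\qquad\delta=\beta^2 .$$

Let $N_0$ be $9\beta^{-12}\log(nT|\mathcal M|^n)$, rounded up to a multiple of $4H$.

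Nodes are triples $(h,s,j)$, where $j$ is the update that created the node, and $x_1=(1,s_1,0)$. A user starts at $x_1$. Suppose that at step $h$ she is at a node that is open, and that it was opened by update $j$. She then follows the rule of Algorithm 1 and moves to $(h+1,s_{h+1},j)$. If her node is closed at that step, she leaves the map and takes uniformly random actions from that step on. The label $j$ ensures that a state is tested again whenever a new route to it is found.

For $x\in X_h$ with $h\le H$, let $R^j(x)$ be the set of users who probed $x$ and whose report $h$ arrived by update $j$. Define

$$\phi_M^j(x)=\frac1N\sum_{r\in R^j(x)}\Pr\nolimits_M(r\text{ is at }x\text{ at step }h).$$

The probability is computed with the rules and the history of the map held fixed. We write $\phi^j$ for $\phi^j_{M^*}$ and $\hat\phi^j$ for $\phi^j_{\hat M^j}$.

---

**Algorithm 2:** Exploration under an unknown schedule.

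1. Set $N=N_0$.
2. Begin an *attempt* with a fresh map. Admit each new user and route her as above.
3. After every $N/(4H)$ reports from users of this attempt, perform the next update $j$:
   - Let $\hat M^j\in\mathcal M$ maximize the likelihood of all their delivered transitions.
   - Open each closed node $x=(h,s,i)$ with $h\le H$ and $\hat\phi^j(x)\ge\beta w(x)$. Set $p((h+1,s',j)\mid x,a)=P_h^{\hat M^j}(s'\mid s,a)$.
   - Create all nodes $(h,s,j)$ with $2\le h\le H+1$, with weights $\mu_h^{\hat M^j}(s)+1/|\mathcal S|$.
4. If the congestion of this attempt's users so far exceeds $N/8$, double $N$ and return to line 2.
5. When $N$ users of this attempt are complete, return the last estimate $\hat M$.

---

Unfinished users of an ended attempt receive arbitrary actions. Until an attempt is abandoned, it has at most $9N/8$ users and hence at most $n$ updates. Its total weight is at most $1+nH(C+1)\le Z$. The times at which attempts begin and end depend only on the schedule.

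After exploration, every plausible model has a nearly optimal policy, so waiting for feedback is cheap. Set

$$J=4\lceil\log_2|\mathcal M|\rceil+2,\qquad\iota=\log(HT|\mathcal M|),\qquad B=64CAH^2\iota\log(1+CAT).$$

An ordered pair $(M,M')$ *conflicts at level $\eta$* if $|V_M(\pi_M)-V_{M'}(\pi_M)|>\eta$. Let $\mathcal M_0$ contain the models whose trajectory law is within total variation distance (TV) $\varepsilon$ of that of $\hat M$ under every policy.

---

**Algorithm 3:** Elimination of conflicting pairs.

1. Set $\mathcal V=\mathcal M_0$ and start with an empty data set.
2. For $\eta=\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ with $\eta\ge1/T$, repeat the following *batch* while some pair in $\mathcal V$ conflicts at level $\eta$:
   - Each new user draws a conflicting pair $(M,M')$ uniformly and follows $\pi_M$.
   - When $m=\lceil B/(J\eta^2)\rceil$ users of this batch are complete, add their sessions to the data and end the batch.
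   - Remove $M$ from $\mathcal V$ if, for some $h$, its log-likelihood on the stage-$h$ data is more than $\iota$ below the maximum over $\mathcal M$.
3. Give all remaining users $\pi_M$ for any $M\in\mathcal V$, or any policy if $\mathcal V$ is empty.

---

### 3.2 Regret Analysis

Two difficulties remain. A user's later rules can depend on her own earlier reports, so the sessions are not independent samples from fixed policies. Also, an error at one layer could cause a node to be opened wrongly at the next, and such errors could grow exponentially in $H$. Lemmas 3.1 and 3.2 address these points in turn. Both concern the attempt that returns $\hat M$.

For $x=(h,s,i)$, write $\mu(x)=\mu_h(s)$. For $h\le H$, define

$$e^j(x)=\max_a\mathrm{TV}\big(P_h^{\hat M^j}(\cdot\mid s,a),P_h(\cdot\mid s,a)\big).$$

**Lemma 3.1.** *With probability at least $1-1/T$, for every update $j$ and every $h\le H$,*

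$$\sum_{x\in X_h}|\hat\phi^j(x)-\phi^j(x)|\le\beta^6,\qquad\sum_{x\in X_h}\phi^j(x)e^j(x)\le A\beta^6.$$

Call a node opened by update $j$ *sound* if $\phi^j(x)\ge\beta^3\mu(x)$. On the final map, a trajectory determines a sequence of nodes that ends at its first closed node. Under $M^*$ we call this sequence the *true walk*. For a given policy, let $d(x)$ be the probability that the true walk reaches $x$ with all earlier nodes sound.

**Lemma 3.2.** *On the event of Lemma 3.1, the following hold for every policy.*

*(a) $\sum_x(d(x)-w(x))_+\le Z\beta^3$.*

*(b) The true walk and the map walk can be coupled so that, with probability at least $1-4Z\beta^2$, they coincide and all their open nodes are sound.*

**Theorem 3.3** (Exploration). *Under the assumptions of Section 2 and for every schedule, Algorithm 2 admits at most $64\Gamma+4N_0$ users. Unless the users run out first, it returns a model $\hat M$. With probability at least $1-1/T$, the trajectory laws of $\hat M$ and $M^*$ are then within TV distance $\varepsilon$ under every policy.*

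**Proof outline:** If a walk ends at a closed node before layer $H+1$, every complete user probed some node on it. Apart from a small exceptional set, these nodes received little predicted mass before their last failed test. The walk therefore has a large score, and Theorem 2.2 shows that such walks are unlikely under every policy. $\square$

**Lemma 3.4.** *If $M^*\in\mathcal M_0$, the expected regret of Algorithm 3 is $O(\sqrt{BT}+\varepsilon J\Gamma)$.*

**Theorem 3.5** (Regret). *Let $M^*$ belong to a finite class $\mathcal M$ of coverability $C$. Run Algorithms 2 and 3 with $\varepsilon=1/J$. There is an absolute constant $c$ such that, for every schedule,*

$$Reg(T)\le cH\sqrt{CAT\log(HT|\mathcal M|)\log(CAT)}+c\,\Gamma+\big(CAH\log(T|\mathcal M|)\big)^c .$$

The first term has the same form as the bound of [14] for sessions that do not overlap, with a model class in place of their value class. In Example 2.1(i), the cost of timing is $O(D+H(\tau+1))$, so the window is paid for only a constant number of times. For a random schedule independent of the users' responses and the agent's randomness, the theorem holds with $E\Gamma$ in place of $\Gamma$. In particular, it covers the unbounded delays of Example 2.1(ii).

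When $\Gamma$ is small, one can omit Algorithm 2. Lemma 3.4 with $\varepsilon=1$ and $\mathcal M_0=\mathcal M$ then gives an additive term $O(\Gamma\log|\mathcal M|)$ and no polynomial term.

## 4 Tabular User Models

With few states, the model from Algorithm 2 can be used to discard poor actions. A minimax-optimal sequential algorithm can then be run on the remaining ones.

**Theorem 4.1.** *Suppose there are $S$ states and arbitrary unknown transition laws. Suppose the payoff is $\sum_{h=1}^{H+1}R_h(s_h)$, where the $R_h\ge0$ are known and the sum is at most 1 on every possible trajectory. There are an agent and an absolute constant $c$ such that, for every schedule,*

$$Reg(T)\le c\sqrt{SAHT\log^5(SAHT)}+c\,\Gamma+(SAH\log T)^c .$$

**Proof outline:** Keep the actions that are optimal in some model of $\mathcal M_0$. Every policy that uses only these actions is within $8SH\varepsilon$ of optimal. The algorithm of [20] changes its policy rarely, and each change wastes at most $\Gamma$ such sessions. $\square$

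## 5 Lower Bounds

Given positive integers $\sigma_1,\dots,\sigma_H$ with sum $\Gamma$, put $\theta_h=\sum_{i<h}\sigma_i$. In the *pipeline schedule*, user $r$ takes step $h$ at time $r+\theta_h$. Her first $H-1$ reports arrive immediately after the corresponding steps, and her last arrives at time $r+\Gamma$. At equal times, older users go first. At most $\sigma_h$ users are ever pending at stage $h$.

**Theorem 5.1.** *The following hold on the pipeline schedule, with two states, two actions and a terminal payoff.*

*(a) There is a class of two models on which every agent has worst-case regret at least $\frac12\min\{T,\Gamma\}$.*

*(b) Suppose all $\sigma_h$ are equal and $H\ge2\ell$, where $\ell=\lceil\log_2(2HT)\rceil$. There is a class of $2^H$ models on which every committed agent has worst-case regret at least $\frac12\min\{T,H\Gamma/(9\ell)\}$.*

**Proof outline:** In (a), the first action is evaluated only at the last step. In (b), one wrong message makes the user leave, and a committed agent must send new users through the earlier stages to learn each further block of $\ell$ messages. $\square$

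Consider all schedules whose stage congestions are at most $\sigma_1,\dots,\sigma_H$. They include the sequential schedule, for which the tabular regret is $\Omega(\sqrt{SAHT})$ in the parameter range of [21]. In that range, Theorems 4.1 and 5.1(a) show that the minimax regret over these schedules is

$$\tilde\Theta(\sqrt{SAHT})+\Theta(\Gamma),$$

provided that $T$ exceeds both $\Gamma$ and a fixed polynomial in $S,A,H$.

Part (b) measures the value of revision. Let each $\sigma_h$ be a sufficiently large fixed power of $H$, and take $T=H\Gamma$. As $H$ grows, Theorem 3.5 gives regret $O(\Gamma)$, while every committed agent has worst-case regret $\Omega(H\Gamma/\log H)$.

## 6 Conclusion

For finite realizable classes of bounded coverability, arbitrary exogenous interleaving adds a constant multiple of the congestion to the regret bound, together with a polynomial term that does not depend on the schedule. Agents that commit on arrival cannot match this guarantee. This supports the dynamic content proposed in [1] for a much wider family of user models.

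Several limitations remain.

- The polynomial term is very large. Our unoptimized $N_0$ contains the factor $(CAH^3/\varepsilon)^{60}$.
- The algorithms enumerate models and states.
- Timing may not depend on responses, and frequency is controlled by choosing which contact opportunities to use.
- The bound is tight over schedules with given stage congestions. An individual schedule may be easier, and characterizing each one is an open problem.

# Supplementary Material

## 1 Notations

- $\sigma_h$, $\Gamma$: congestion of stage $h$, and its sum over stages.
- $w$, $Z$, $\delta$: node weights, a bound on their sum, and the floor parameter.
- $\nu_r$, $b$: the predicted vector of user $r$, and node scores.
- $\phi^j$, $\hat\phi^j$: true and estimated mass of reported probes at update $j$.
- $\mu(x)$: the largest true probability of the state of $x$ at its step.
- $e^j(x)$: the transition error of $\hat M^j$ at $x$.

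Logarithms are natural unless marked otherwise, and $0\log0=0$. We use two elementary facts. For $u\ge0$ and $v>0$, we have $u\log(v/u)\le v$. For distributions $P$ and $Q$,

$$\sum\sqrt{PQ}\le\sqrt{1-\mathrm{TV}(P,Q)^2}\le1-\tfrac12\mathrm{TV}(P,Q)^2.\tag{S.1}$$

To couple two walks *stepwise* means to give them the same actions while they agree and to couple each transition maximally.

## 2 Proofs

### Proof of Theorem 2.2

Each node adds its floor $\delta w(x)$ to a given user's vectors at most once. So the total mass ever inserted for her is at most $1+\delta Z\le2$. Mass on a probed node is not passed on in (2.1). Hence each of her vectors has mass at most 2, and

$$\sum_{x\text{ probed by }r}\Big(\nu_r(x)+\frac{w(x)}Z\Big)\le3.\tag{S.2}$$

The flows form a nonempty compact convex set on which $\Psi$ is continuous. Each $K_x$ is convex and nonnegative. In the $h$-th bracket of (2.2), the convex function $\sum_xq(x)\log q(x)$ has coefficient $|\mathcal U_h|-u_h\le0$, and the rest is linear. Thus $\Psi$ is concave.

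The capacity $u_h$ is the running maximum of $|\mathcal U_h|$. Users in $\mathcal U_h$ are pending at stage $h-1$, so $\sum_hu_h\le\Gamma$. Let $\Phi=\max_q\Psi(q)$, which is initially zero. We bound its increase under each kind of event.

*Increasing a capacity.* This adds $-\mathrm{KL}_h(q\|\delta w)\le\delta Z\le1$ to $\Psi(q)$. The total increase is at most $\Gamma$.

*Updating the map.* New transitions lead only to new nodes, so a flow on the new map restricts to a flow on the old one. Newly opened nodes have $c=0$. New nodes have $b=0$ and $\nu_r=\delta w$. The new value of $\Psi$ therefore exceeds the old value at the restricted flow by

$$\sum_h(u_h-|\mathcal U_h|)\sum_{y\in X_h\text{ new}}q(y)\log\frac{\delta w(y)}{q(y)}\le\Gamma\delta\sum_{y\text{ new}}w(y).$$

The total increase over all updates is at most $\Gamma\delta Z\le\Gamma$.

*Taking a step.* Suppose user $r$ takes step $h$ with rule $\kappa$. Then

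$$\Psi^\kappa(q)-\Psi(q)=\mathrm{KL}_{h+1}(q\|\nu_r')-\mathrm{KL}_h(q\|\nu_r)-\sum_{x\in X_h\text{ open}}K_x(q)+\sum_{x\in X_h\text{ closed}}q(x)\log\Big(1+\frac{w(x)}{Z\nu_r(x)}\Big).$$

This also holds for $h=1$, because $\mathrm{KL}_1(q\|\nu_r)=0$. For $h=H+1$, the first term is absent and there is no rule to choose.

For a given $q$, let $\kappa_q(a\mid x)=q(x,a)/q(x)$, chosen arbitrarily where $q(x)=0$. Drop the floor in (2.1) and apply the log-sum inequality at each $y$. This gives

$$\mathrm{KL}_{h+1}(q\|\nu_r')\le\sum_{x\in X_h\text{ open}}\sum_{a,y}q(x,a,y)\log\frac{q(x,a,y)}{\nu_r(x)\kappa_q(a\mid x)p(y\mid x,a)}=\sum_{x\in X_h\text{ open}}\Big[q(x)\log\frac{q(x)}{\nu_r(x)}+K_x(q)\Big].$$

Consequently,

$$\Psi^{\kappa_q}(q)-\Psi(q)\le\sum_{x\in X_h\text{ closed}}q(x)\log\frac{\nu_r(x)+w(x)/Z}{q(x)}\le\sum_{x\in X_h\text{ closed}}\Big(\nu_r(x)+\frac{w(x)}Z\Big).\tag{S.3}$$

The function $\Psi^\kappa(q)$ is continuous. It is concave in $q$, by line 1 of Algorithm 1. It is convex in $\kappa$, since $\nu_r'$ is positive and affine in $\kappa$. By the minimax theorem,

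$$\min_\kappa\max_q\Psi^\kappa(q)=\max_q\min_\kappa\Psi^\kappa(q).$$

So $\Phi$ increases by at most the right side of (S.3). By (S.2), all steps of one user together increase $\Phi$ by at most 3. We conclude that

$$\Phi\le3N'+2\Gamma.\tag{S.4}$$

Now let $q(x,a,y)$ be the probability, given $\mathcal E$, that the walk uses $(x,a,y)$. This is a flow. The conditional law of the walk has density at most $1/\alpha$ with respect to its unconditional law, so their relative entropy is at most $\log(1/\alpha)$.

Expand this relative entropy by the chain rule and discard the nonnegative terms for actions. By convexity, averaging the conditional transition laws over all histories that end in $(x,a)$ can only decrease the remaining terms. Hence $\sum_xK_x(q)\le\log(1/\alpha)$.

We also have $c(x)\le N'$. Each of the at most $\Gamma$ users in $\bigcup_h\mathcal U_h$ satisfies $\mathrm{KL}_h(q\|\nu_r)\ge-2$. Finally, $q(x)\le2w(x)/\alpha$ gives $\mathrm{KL}_h(q\|\delta w)\le\log(2/(\alpha\delta))$. Substituting these bounds and (S.4) into (2.2),

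$$\sum_xq(x)b(x)\le3N'+4\Gamma+N'\log\frac1\alpha+\Gamma\log\frac2{\alpha\delta}.$$

The left side is the conditional expected score, and $4+\log2\le5$. $\square$

### Proof of Lemma 3.1

Give each user an independent random seed that generates her actions and transitions. Fix $j\le n$ and a sequence $(M^1,\dots,M^{j-1})$ of models. Consider the run in which the first $j-1$ estimates are forced to equal this sequence. Up to update $j$, its map and rules are deterministic, so its users are independent. The schedule determines which prefix of each trajectory has been reported.

For $M\in\mathcal M$, let $t_r(M)$ be the TV distance between the laws of user $r$'s reported prefix under $M$ and $M^*$. Apply Markov's inequality to the square root of the likelihood ratio, and use (S.1). The probability that $M$ has likelihood at least that of $M^*$ is at most $\exp(-\frac12\sum_rt_r(M)^2)$.

Put $L=\log(nT|\mathcal M|^n)$. There are at most $n|\mathcal M|^n$ choices of $j$, the sequence and $M$. The actual run coincides with the forced run for its own sequence of estimates. By a union bound, with probability at least $1-1/T$ we have $\sum_rt_r(\hat M^j)^2\le2L$ for every $j$. There are at most $9N/8$ users, so Cauchy–Schwarz gives

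$$\frac2N\sum_rt_r(\hat M^j)\le3\sqrt{L/N}\le\beta^6.$$

A user's node at step $h$ is a function of her prefix, and at a closed node her action is uniform. Therefore, for each $h\le H$,

$$\sum_{x=(h,s,i)}\ \frac1A\sum_{a,s'}\Big|\hat\phi^j(x)P_h^{\hat M^j}(s'\mid s,a)-\phi^j(x)P_h(s'\mid s,a)\Big|\le\beta^6.$$

Moving the sum over $(a,s')$ inside the absolute value gives the first claim. Replacing $\hat\phi^j$ by $\phi^j$ in the display then increases its left side by at most $\beta^6$. Since TV is half the $\ell_1$ distance, the second claim follows. $\square$

### Proof of Lemma 3.2

Let $Y_j$ be the set of sound nodes opened at or before update $j$. The quantity $\phi^j(x)$ is nondecreasing in $j$, so $\phi^j\ge\beta^3\mu$ on $Y_j$. Lemma 3.1 gives

$$\sum_{x\in Y_j}\mu(x)e^j(x)\le HA\beta^3.\tag{S.5}$$

*(a)* A node is opened only after the update that creates it, so labels strictly increase along a walk. A walk therefore contains at most one node created by update $j$, and all nodes before that one were opened at or before update $j$.

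Couple the true walk stepwise with the walk on the same map whose transitions all come from $\hat M^j$. The true walk visits $x$ with probability at most $\mu(x)$. By (S.5), the first disagreement occurs at a node of $Y_j$ with probability at most $HA\beta^3$. The second walk visits $x=(h,s,j)$ with probability at most $\mu_h^{\hat M^j}(s)\le w(x)$. Hence every set $F$ of nodes created by update $j$ satisfies

$$d(F)\le w(F)+HA\beta^3.$$

Take for $F$ those nodes with $d>w$, and sum over $j$. Since $d(x_1)=w(x_1)$ and $nHA\le Z$, part (a) follows.

*(b)* If $x$ is opened by update $j$ and is not sound, then

$$\beta w(x)\le\hat\phi^j(x)\le|\hat\phi^j(x)-\phi^j(x)|+\beta^3\mu(x).$$

We have $\sum_x\mu(x)\le1+nHC\le Z$. By Lemma 3.1, the open nodes that are not sound have total weight at most $(nH\beta^6+Z\beta^3)/\beta\le2Z\beta^2$. By (a), the true walk reaches one of them with probability at most $2Z\beta^2+Z\beta^3$.

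Couple the true walk and the map walk stepwise. A node opened by update $j$ uses the transitions of $\hat M^j$. Summing (S.5) over $j$, the first disagreement occurs at a sound node with probability at most $Z\beta^3$. The two failure probabilities sum to at most $4Z\beta^2$. $\square$

### Proof of Theorem 3.3

An attempt admits at most $2N$ users and is not abandoned if $N\ge8\Gamma$. The last value of $N$ is thus at most $\max\{N_0,16\Gamma\}$. Summing over attempts gives the bound $64\Gamma+4N_0$.

Consider the attempt that returns $\hat M$, on the event of Lemma 3.1. For the rest of this proof, $\sigma_h$ and $\Gamma$ refer to this attempt up to its end. Thus $\Gamma\le N/8$, and the number of users is $N'\le9N/8$.

*Step 1: counting probes.* For $x\in X_h$ with $h\le H$, let $j(x)$ be the last update after which $x$ is closed, counting the start as update 0. Call the probes by users in $R^{j(x)}(x)$ *timely*. Either $x$ was created by update $j(x)$ and has no timely probes, or it failed the test at that update. In both cases,

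$$\hat\phi^{j(x)}(x)<\beta w(x).\tag{S.6}$$

All probes of $x$ occur before the following update, or before the end if there is none. At that moment, the report of a probe that is not timely is either outstanding or among the last $N/(4H)$ reports. So at most $\sigma_h+N/(4H)$ probes of $x$ are not timely.

Let $x_1,\dots,x_g$ be a map walk that ends at a closed node in a layer $g\le H$. For a complete user, take the first $h$ such that $x_h$ was not open at her step $h$. Such an $h$ exists, since $x_g$ is never opened. Either $h=1$, or $x_{h-1}$ was open at her previous step. In both cases $x_h$ existed, and she probed it. The number of timely probes on the walk is therefore at least

$$N-\Gamma-N/4\ge N/2.\tag{S.7}$$

*Step 2: predicted mass of timely probes.* Put $\psi^j(x)=\frac1N\sum_{r\in R^j(x)}\nu_r(x)$. Call $x$ *crowded* if $\psi^{j(x)}(x)>2\beta w(x)$.

By (2.1), the vector $\nu_r$ is the distribution of user $r$'s node under the map's transitions, plus a nonnegative vector of mass at most $\delta Z$. Her path through the map is a walk under some policy, possibly stopped early. By Lemma 3.2(b), $\nu_r$ is within $\ell_1$ distance $\delta Z+8Z\beta^2=9Z\beta^2$ of her true node distribution. Together with Lemma 3.1, this gives, for every $j$ and $h\le H$,

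$$\sum_{x\in X_h}|\psi^j(x)-\hat\phi^j(x)|\le\tfrac98\cdot9Z\beta^2+\beta^6\le11Z\beta^2.$$

By (S.6), the crowded nodes have total weight at most $11nHZ\beta\le5Z^2\beta$.

*Step 3: applying Theorem 2.2.* Fix a policy and use the coupling of Lemma 3.2(b). Let $\mathcal E$ be the event that all of the following hold:

- The two walks coincide, and all their open nodes are sound.
- They end in a layer at most $H$.
- They avoid all crowded nodes and all nodes with $d(x)>2w(x)$.

Suppose $\alpha=\Pr(\mathcal E)>0$. The probability of $\mathcal E$ together with a visit to $x$ is at most $d(x)$, and is zero when $d(x)>2w(x)$. So Theorem 2.2 applies.

On $\mathcal E$, the ratios $\nu_r(x)/w(x)$ of the timely probes on the walk sum to at most $2\beta NH$. The function $z\mapsto\log(1+1/(Zz))$ is positive, decreasing and convex. By Jensen's inequality, (S.7) and $4H\le Z$, the walk has total score at least

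$$\frac N2\log\Big(1+\frac1{4\beta HZ}\Big)\ge\frac N2\log\frac1{\beta Z^2}.$$

Since $N'+\Gamma\le5N/4$ and $\delta=\beta^2$, Theorem 2.2 yields

$$\frac N2\log\frac1{\beta Z^2}\le\frac{5N}4\Big(5+\log\frac1\alpha\Big)+\frac N4\log\frac1\beta .$$

This rearranges to $\alpha^5\le e^{25}Z^4\beta$. Hence $\alpha\le150Z\beta^{1/5}=\varepsilon/2$.

*Step 4: accuracy of $\hat M$.* By Lemma 3.2(a), the crowded nodes have $d$-mass at most $5Z^2\beta+Z\beta^3$. The nodes with $d>2w$ have $d$-mass at most $2Z\beta^3$. So the true walk passes through sound nodes in all of the first $H$ layers, except with probability at most

$$\varepsilon/2+4Z\beta^2+5Z^2\beta+3Z\beta^3.$$

Couple the trajectories of $M^*$ and $\hat M$ stepwise. By (S.5) for the last update, their first disagreement occurs at a sound node with probability at most $HA\beta^3$. Their TV distance is therefore at most $\varepsilon/2+6Z^2\beta\le\varepsilon$. $\square$

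### Proof of Lemma 3.4

For $z=(h,s,a)$, put $\mu(z)=\mu_h(s)$ and $e_M(z)=\mathrm{TV}(P_h^M(\cdot\mid s,a),P_h(\cdot\mid s,a))$. Let $d^\pi(z)\le\mu(z)$ be the true occupancy of $\pi$. We omit all $z$ with $\mu(z)=0$, and note that $\sum_z\mu(z)\le CAH$.

*Confidence sets.* Given the earlier batches, the schedule determines which users of a batch are retained, and their sessions are i.i.d. Fix $M$ and $h$. Let $\Lambda$ be the likelihood ratio of $M$ to $M^*$ on the retained stage-$h$ transitions. Let $W$ be the sum, over retained sessions, of the conditional expectation of $e_M(h,s_h,a_h)^2$.

Both $\Lambda$ and $\sqrt\Lambda\,e^{W/2}$ are nonnegative supermartingales starting at 1, the second by (S.1). By Ville's inequality, with probability at least $1-2/T$ neither ever exceeds $e^\iota$ for any $M$ and $h$. We work on this event, whose complement adds at most 2 to the regret. Then $M^*$ is never removed. Each surviving model has $\log\Lambda\ge-\iota$, and hence $W\le3\iota$ for every $h$.

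*Each level has at most $J$ batches.* Suppose $J$ batches finish at level $\eta$, so that $Jm\le T$. Let $d_i$ be the occupancy of the policy mixture in batch $i$, and put

$$G_i=\frac{\mu}{mCA}+\sum_{k\le i}d_k,\qquad g_i=\sum_z\frac{\mu(z)d_i(z)}{G_i(z)}.$$

Since $d_i/G_i\le\log(G_i/G_{i-1})$, we have $\sum_{i\le J}g_i\le CAH\log(1+CAT)$. At least $J/2$ batches therefore satisfy

$$g_i\le2CAH\log(1+CAT)/J.\tag{S.8}$$

Every model that survives batch $i$ satisfies $\sum_zG_ie_M^2\le(H+3H\iota)/m\le4H\iota/m$. Stepwise coupling gives $|V_M(\pi)-V(\pi)|\le\sum_zd^\pi e_M$. If a conflicting pair $(M,M')$ survives batch $i$, then with $\pi=\pi_M$, Cauchy–Schwarz gives

$$\eta^2<\Big(\sum_zd^\pi(e_M+e_{M'})\Big)^2\le\frac{16H\iota}m\sum_z\frac{\mu\,d^\pi}{G_i}.$$

The average of the last sum over the conflicting pairs of batch $i$ is $g_i$. By Markov's inequality, the fraction of these pairs that survive is at most $16H\iota g_i/(m\eta^2)$. Under (S.8) this is at most $1/2$. There are at most $|\mathcal M|^2$ pairs and $J/2>2\log_2|\mathcal M|$, so no conflict remains after $J$ batches.

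*Regret.* When level $\eta$ begins, no pair in $\mathcal V$ conflicts at level $2\eta$. For $\eta=\varepsilon$ this follows from the definition of $\mathcal M_0$. Since $V_M(\pi_{M^*})\le V_M(\pi_M)$, each $M\in\mathcal V$ satisfies

$$V(\pi_{M^*})-V(\pi_M)\le\big[V(\pi_{M^*})-V_M(\pi_{M^*})\big]+\big[V_M(\pi_M)-V(\pi_M)\big]\le4\eta.$$

The same bound shows that line 3 contributes at most 4. A batch admits at most $m+\Gamma$ users. The regret of line 2 is therefore at most

$$\sum_\eta4\eta\Big(\min\Big\{T,\frac B{\eta^2}\Big\}+J(\Gamma+1)\Big)\le16\sqrt{BT}+8\varepsilon J(\Gamma+1).\qquad\square$$

### Proof of Theorem 3.5

Each user admitted by Algorithm 2 contributes at most 1, for a total of at most $64\Gamma+4N_0$. If Algorithm 3 starts, then by Theorem 3.3 we have $M^*\in\mathcal M_0$ except with probability $1/T$. This exception contributes at most 1. Lemma 3.4 with $\varepsilon=1/J$ bounds the remaining regret by $O(\sqrt{BT}+\Gamma)$. Finally, $N_0$ is bounded by a fixed polynomial in $C$, $A$, $H$ and $\log(T|\mathcal M|)$. $\square$

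### Proof of Theorem 4.1

We use the algorithm MVP of [20, Algorithm 1 and Theorem 1] with horizon $H+1$. After scaling total rewards to $[0,1]$, its regret over $T$ sequential episodes is $O(\sqrt{SAHT\log^5(SAHT)})$ with probability at least $1-1/T$. It recomputes its policy only after an episode in which the visit count of some $(h,s,a)$ reaches a power of two. So it does this at most $B_0=SA(H+1)(1+\log_2T)$ times.

*Reduction to a finite class.* Let $\mathcal M$ consist of the models whose probabilities are multiples of $1/(SHT^2)$ and whose payoff is at most 1 on every possible trajectory. Round each true transition probability down to this grid, and give the remainder of each law to a state in its support. The rounded model lies in $\mathcal M$. Stepwise coupling shows that rounding changes the law of an entire run by at most $1/T$ in TV, and the optimal value by at most $1/T^2$. The regret therefore changes by $O(1)$. We may assume that $M^*\in\mathcal M$, with $C=S$ and $\log|\mathcal M|=O(S^2AH\log(SHT))$. If $|\mathcal M|=1$, there is nothing to learn.

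*Discarding actions.* Run Algorithm 2 with $\varepsilon=1/(8SHB_0)$. As before, we may suppose that $M^*\in\mathcal M_0$. At each $(h,s)$, keep the actions that maximize the optimal action value of some $M\in\mathcal M_0$. This preserves an optimal policy.

Fix $M\in\mathcal M_0$ and $(h,s)$ with $u=\mu_h(s)>2\varepsilon$. Take a policy that reaches $(h,s)$ with true probability $u$, takes action $a$ there, and then follows a Markov policy $\pi$. Let $u'$ be its probability of reaching $(h,s)$ under $M$. Let $Q$ and $Q'$ be its expected remaining payoffs from $(h,s,a)$ under $M^*$ and $M$.

The two trajectory laws are within TV distance $2\varepsilon$. Thus $|u-u'|\le2\varepsilon$ and $|uQ-u'Q'|\le2\varepsilon$. Since $u'>0$, we have $Q'\le1$, and so $|Q-Q'|\le4\varepsilon/u$. Maximizing over $\pi$ gives the same bound for the optimal action values.

Every kept action therefore has a true gap of at most $8\varepsilon/\mu_h(s)$. This bound is trivial when $0<\mu_h(s)\le2\varepsilon$. The suboptimality of a policy is the expected sum of its gaps, so every policy that uses only kept actions is within $8SH\varepsilon=1/B_0$ of optimal.

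*Running MVP.* Replace each discarded action by a kept one, and run MVP on the resulting model. Each new user follows its current policy. When she is complete, pass her session to MVP if the policy has not been recomputed since she started. Otherwise discard the session.

The schedule is fixed, so this decision does not depend on her own trajectory. The sessions passed to MVP therefore form an ordinary sequential run of at most $T$ episodes. Each recomputation causes at most $\Gamma$ sessions to be discarded, and each of those has regret at most $1/B_0$. Discarded sessions contribute at most $\Gamma$ in total. Adding the regret of MVP and the users of Algorithm 2 proves the theorem. $\square$

### Proof of Theorem 5.1

*(a)* Draw $z\in\{0,1\}$ uniformly. The state stores the first action. The last transition leads to payoff 1 if that action equals $z$, and to payoff 0 otherwise. The optimal value is 1. No report depends on $z$ before time $\Gamma+1$. So each of the first $\min\{T,\Gamma\}$ users has expected regret $1/2$, and one of the two values of $z$ attains the bound.

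*(b)* Draw $z\in\{0,1\}^H$ uniformly. A user is either active or gone. An active user stays active at step $h$ if and only if $a_h=z_h$, and a user who is gone stays gone. The payoff is 1 if she is active at the end, and 0 otherwise. The optimal value is 1.

Form $k=\lfloor H/\ell\rfloor\ge2$ consecutive blocks of $\ell$ steps. Put $r_0=0$ and $r_j=r_{j-1}+\theta_{(j-1)\ell+1}$. Let $E_j$ be the event that no user $r\le r_j$ is active after block $j$. The event $E_0$ is certain.

Fix $j$, and modify the run so that all users $r\le r_{j-1}$ are gone when they enter block $j$. The modified run agrees with the original on $E_{j-1}$. In the modified run, nothing depends on the digits of $z$ in block $j$ before time

$$r_{j-1}+1+\theta_{(j-1)\ell+1}=r_j+1.$$

The policy committed to a user $r\le r_j$ is thus independent of these digits. Her own history reveals nothing about a digit before she acts on it. So she survives the block with probability at most $2^{-\ell}$. It follows that $\Pr(E_{j-1}\setminus E_j)\le T2^{-\ell}$, and hence $\Pr(E_k)\ge1-kT2^{-\ell}\ge1/2$.

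On $E_k$, the first $\min\{T,r_k\}$ users earn nothing. Since $\theta_h=(h-1)\Gamma/H$, $k\ge2H/(3\ell)$ and $k-1\ge H/(3\ell)$, we have

$$r_k=\frac{\ell\,\Gamma}{H}\cdot\frac{k(k-1)}2\ge\frac{H\Gamma}{9\ell}.$$

The regret averaged over $z$ is therefore at least $\frac12\min\{T,H\Gamma/(9\ell)\}$, and some $z$ attains this bound. $\square$
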